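\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}
\title{Bulk Eigenvalue Statistics for Submatrices of Wigner Random Matrices:\\ the Sharp Condition for Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finitely many principal submatrices of macroscopic size of a real or complex Wigner matrix whose entries have finite moments of all orders, and we determine all joint limits of their local eigenvalue processes at fixed bulk energies. The limit consists of independent sine processes if and only if any two of the processes differ by a diverging number of rows or by a diverging number of level spacings. The divergence may be arbitrarily slow and the pattern of overlaps is arbitrary. We also prove that bulk universality holds, in probability, conditionally on everything except a diverging number of rows and columns.
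\end{abstract}

\section{Introduction}

Let $W=(W_{jk})_{j,k\ge1}$ be an infinite self-adjoint array whose entries on and above the diagonal are independent. The entries above the diagonal share one distribution, the diagonal entries share another, and
\begin{equation}\label{entries}
\E W_{11}=\E W_{12}=0,\qquad \E|W_{12}|^2=1,\qquad \E W_{11}^2=\sigma^2>0,\qquad\text{all moments are finite.}
\end{equation}
Either $W$ is real ($\beta=1$), or the real and imaginary parts of $W_{12}$ are independent with variance $1/2$ ($\beta=2$). Gaussian entries with $\sigma^2=2/\beta$ give the GOE and the GUE. We set $M=n^{-1/2}W$ and write $M(B)$ for the principal submatrix indexed by a finite set $B\subset\N$.

On the global scale, the joint behavior of the spectra of $M(B_1),\dots,M(B_d)$ is described by a central limit theorem. It was proved by Borodin \cite{Bor} for polynomial test functions and by Li, Reed and Soshnikov \cite{LRS} for test functions in a Sobolev class; see \cite{DP} for Wishart matrices. The limiting covariance is diagonal in the Chebyshev basis, and its $\nu$-th mode carries the factor
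\begin{equation}\label{factor}
\left(\frac{|B_1\cap B_2|}{\sqrt{|B_1|\,|B_2|}}\right)^{\nu}.
\end{equation}
Thus smooth linear statistics do not notice the removal of $o(n)$ rows.

The goal of this paper is to solve the same problem on the scale of individual eigenvalues in the bulk. For one matrix the limit is the sine process, by the fixed energy universality theorem of Bourgade, Erd\H{o}s, Yau and Yin \cite{BEYY}. For several submatrices we show that the sine processes become independent as soon as the symmetric differences $|B_l\triangle B_p|$ tend to infinity, however slowly. When the differences stay bounded and the energies agree, the limit is a dependent family that we describe explicitly.

Earlier work on local statistics of submatrices concerns nested ones. A bounded number of consecutive minors gives the bead process, see Boutillier \cite{Bou}, Najnudel and Vir\'ag \cite{NV}, and, for Wigner matrices, Huang \cite{Hu}. At the spectral edge the relevant number of rows is $n^{2/3}$, see Sodin \cite{Sod} and Bao, Cipolloni, Erd\H{o}s, Henheik and Kolupaiev \cite{BCEHK}. The authors of \cite{BCEHK} also remark that bulk gaps of two nested minors decouple when the orders differ by $k\gg1$. Himwich \cite{Him} studies the GUE corners process started from a fixed level, and applies it to complex Wigner matrices by adding polylogarithmically many rows. For other pairs of correlated matrices, independence of bulk statistics was proved by Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES} and by Kolupaiev \cite{Kol}. The papers \cite{BCEHK,CES,Kol} rely on Dyson Brownian motion and on local laws for two resolvents, which typically cost a small power of $n$.

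We take one-matrix results as input and then argue differently. The variance of a conditional expectation decreases when more rows are integrated out. It is therefore enough to integrate out a fixed number $k$ of rows, let $n\to\infty$, and only then let $k\to\infty$. For fixed $k$ the limit does not depend on the entry distribution, so it can be estimated in the Gaussian case. There, a finite $n$ version of \eqref{factor} shows that $k$ rows suppress all Hermite modes of degree $\nu\gg n/k$. The main point is that local statistics have asymptotically no weight in degrees $1\le\nu=o(n)$. We prove this by adapting the argument of Mermin \cite{Mer} and of Fr\"ohlich and Pfister \cite{FP} for the absence of crystalline order. The slowly varying functions that it needs are those used by Ghosh \cite{Gh} to prove rigidity of the sine process. (For a different use of integration by parts on the microscopic scale, see Bourgade and Huang \cite{BH}.) Finally, we pass from two submatrices to many by a Cauchy--Schwarz induction, modeled on the proof that weak mixing implies weak mixing of all orders \cite{Fur}.

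The results are formulated in Section 2. Section 3 contains the proof of Theorem \ref{thm:cond}, and the other results are deduced in Section 4. The known facts that we use and two auxiliary proofs are in the Appendices.

\section{Statement of Main Results}

All index sets are deterministic finite subsets of $\N$ that depend on $n$; this dependence is omitted from the notation. A pair $(B,E_n)$ is called \emph{admissible} if
\begin{equation}\label{adm}
|B|/n\to\gamma\in(0,\infty),\qquad E_n\to E\in(-2\sqrt\gamma,2\sqrt\gamma).
\end{equation}
For such a pair, let $\lambda_j$ be the eigenvalues of $M(B)$ and put
\begin{equation}
\xi(B,E_n)=\sum_j\delta_{n(\lambda_j-E_n)},\qquad \rho=\frac{\sqrt{4\gamma-E^2}}{2\pi},\qquad m=-\frac E2+i\pi\rho .
\end{equation}
Point configurations carry the vague topology. We denote by $\Sine(\rho)$ the bulk limit of the GOE or GUE, scaled to have intensity $\rho$.

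\begin{thm}\label{thm:ind}
Let $W$ satisfy \eqref{entries} and let $(B_l,E_{l,n})$, $1\le l\le d$, be admissible. The processes $\xi(B_l,E_{l,n})$ converge jointly in distribution to independent $\Sine(\rho_l)$ processes if and only if
\begin{equation}\label{sep}
|B_l\triangle B_p|+n|E_{l,n}-E_{p,n}|\to\infty\qquad\text{for all }l\ne p .
\end{equation}
\end{thm}

The local process is in fact asymptotically independent of much more than the other spectra. For $K\subset\N$ let $\F_K$ be the $\sigma$-algebra generated by all $W_{ab}$ with $a,b\notin K$, and write $\E_K=\E[\,\cdot\,|\F_K]$. Thus $\E_K$ integrates out the rows and columns in $K$.

\begin{thm}\label{thm:cond}
Let $W$ satisfy \eqref{entries}, let $(B,E_n)$ be admissible, and let $\Xi$ be a $\Sine(\rho)$ process. Let $K_1,\dots,K_d\subset B$ satisfy $|K_l|\to\infty$, and let $Y_l=Y_{l,n}$ be arbitrary $\F_{K_l}$-measurable random variables with values in $[-1,1]$. Then for every bounded continuous real function $F$,
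\begin{equation}
\E\Big[\big(F(\xi(B,E_n))-\E F(\Xi)\big)\,Y_1\cdots Y_d\Big]\to0 .
\end{equation}
In particular, $\E_KF(\xi(B,E_n))\to\E F(\Xi)$ in probability whenever $K\subset B$ and $|K|\to\infty$.
\end{thm}

The last assertion fails for bounded $|K|$. Indeed, $\xi(B\setminus K,E_n)$ is $\F_K$-measurable, and by Theorem \ref{thm:ind} it is then not asymptotically independent of $\xi(B,E_n)$.

Next we describe the limits that occur when \eqref{sep} fails. Let $\Xi=\sum_j\delta_{x_j}$ be $\Sine(\rho)$. Independently, let $g_j$ be i.i.d.\ standard Gaussian vectors in $\R^r$ or $\C^r$, with $\E g_jg_j^*=I$. Define a matrix-valued meromorphic function by
\begin{equation}\label{Hlim}
H(z)=(E+m)I+\lim_{L\to\infty}\sum_jg_jg_j^*\left(\frac1{x_j-z}-\frac1{x_j-iL}\right).
\end{equation}
The limit exists in probability, see Proposition \ref{prop:local}. For $T\subset\{1,\dots,r\}$ let $H_T$ be the corresponding principal submatrix, and put
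\begin{equation}\label{XiT}
\Xi_T=\Xi+\sum_{x\in\R}\operatorname{ord}_x(\det H_T)\,\delta_x ,
\end{equation}
where the order is positive at zeros and negative at poles.

\begin{thm}\label{thm:all}
Let $W$ satisfy \eqref{entries}, and let $(B_l,E_{l,n})$, $1\le l\le d$, be admissible pairs satisfying \eqref{sep}. Let $S_l$ be an ordered set of fixed size $r_l$, disjoint from $B_l$. Then the $d$ families
\[
\big(\xi(B_l\cup T,E_{l,n})\big)_{T\subset S_l},\qquad 1\le l\le d,
\]
converge jointly in distribution to $d$ independent families. The $l$-th of them is given by \eqref{Hlim}--\eqref{XiT} with parameters $\gamma_l,E_l,r_l$.
\end{thm}

\begin{rem}
Along a subsequence, any finite collection of admissible pairs splits into groups within which the left side of \eqref{sep} is bounded and between which it diverges. Taking for $B_l$ the intersection of the sets in the $l$-th group, we see that Theorem \ref{thm:all} gives all possible joint limits, up to translations. For $d=1$ and nested sets $T$ one recovers the bead process of \cite{NV,Hu}. Our proofs give no rate of convergence.
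\end{rem}

Theorem \ref{thm:cond} also has a consequence for the resampling of single entries.

\begin{cor}\label{cor:noise}
Let $W$ satisfy \eqref{entries} and let $(B,E_n)$ be admissible. Resample each $W_{ab}$, $a\le b$, independently with probability $\varepsilon_n$. If $n\varepsilon_n\to\infty$, then the processes $\xi(B,E_n)$ before and after resampling converge jointly to two independent $\Sine(\rho)$ processes.
\end{cor}

The following lemma plays for us the role that the Chebyshev diagonalization plays in \cite{LRS}. For Gaussian $W$, let $\Pi_\nu$ be the orthogonal projection onto the Wiener chaos of degree $\nu$. Put $\theta=\beta/2$.

\begin{lem}\label{lem:diag}
Let $W$ be GOE or GUE, $K\subset A$, $|A|=N$ and $|K|=k$. If $\Phi$ is a square integrable function of the eigenvalues of $W(A)$, then for all $\nu\ge0$
\[
\|\E_K\Pi_\nu\Phi\|_2^2\le\exp\left(-\frac{k\theta\nu}{N\theta+\nu}\right)\|\Pi_\nu\Phi\|_2^2 .
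\]
\end{lem}

It is a consequence of a classical identity for zonal polynomials, and is proved in Appendix 2.

\section{Proof of Theorem \ref{thm:cond}}

Throughout, $\chi:\R\to[0,1]$ is a smooth function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The facts labeled (A1)--(A3) are stated in Appendix 1.

\subsection{Adding Finitely Many Rows}

We use Schur complements as in \cite{NV,Hu}, and take limits of random Herglotz functions as in \cite{AW}. Let $(A,E_n)$ be admissible, and let $S$ be an ordered set of fixed size $r\ge0$, disjoint from $A$. Let $x_j$ and $u_j$ be the eigenvalues and orthonormal eigenvectors of
\[
X=n(M(A)-E_n).
\]
With $V=(W_{ab})_{a\in A,b\in S}$, we call $g_j=V^*u_j$ the \emph{mark} of $x_j$. For $\Im z>0$ put
\begin{equation}
s_n(z)=\sum_j\frac1{x_j-z},\qquad H_n(z)=\Big(E_n+\frac zn\Big)I-M(S)+\sum_j\frac{g_jg_j^*}{x_j-z},
\end{equation}
and write $D_n(A,S)=(s_n,H_n)$.

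Let $\mathcal O_r$ be the space of pairs $(s,H)$ of analytic functions on the upper half-plane, with values in $\C$ and $\C^{r\times r}$, under locally uniform convergence. Let $\X_r\subset\mathcal O_r$ be the set where $\Im H=(H-H^*)/2i$ is positive definite everywhere. It is a $G_\delta$ set, hence a Polish space, and it contains $D_n(A,S)$.

With $\zeta=E_n+z/n$, the matrix $H_n(z)$ is the Schur complement of $\zeta-M(A)$ in $\zeta-M(A\cup S)$. Hence, if $K$ and $S'$ are disjoint subsets of $S$ and $D_n(A,S)=(s,H)$, then
\begin{equation}\label{update}
D_n(A\cup K,S')=\big(s-\partial_z\log\det H_K,\ \ H_{S'}-H_{S'K}H_K^{-1}H_{KS'}\big).
\end{equation}
The right side defines a continuous map $\X_r\to\X_{|S'|}$ that does not depend on $n$.

The next estimate controls the distant eigenvalues. It is proved in Appendix 3.

\begin{lem}\label{lem:st}
There is $C=C(\gamma,E)$ such that $\limsup_n\E|s_n(iL)-m|^2\le CL^{-2}$ for all $L\ge1$.
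\end{lem}

Since $\Im s_n(iR)=\sum_jR/(x_j^2+R^2)$, it follows that for $R\ge1$
\begin{equation}\label{tails}
\limsup_n\big\|\#\{j:|x_j|\le R\}\big\|_2\le CR,\qquad \limsup_n\Big\|\sum_{|x_j|>R}x_j^{-2}\Big\|_2\le\frac CR .
\end{equation}

An \emph{exponential observable} is a random variable of the form
\begin{equation}\label{expobs}
Z=\exp\Big(i\sum_j\big(f_0(x_j)+g_j^*f_1(x_j)g_j\big)\Big).
\end{equation}
Here $f_0$ is real, $f_1$ takes values in the Hermitian $r\times r$ matrices, and both are smooth, compactly supported and independent of $n$.

\begin{prop}\label{prop:local}
(a) $D_n(A,S)$ converges in distribution in $\X_r$ to $D=(s,H)$, where $H$ is given by \eqref{Hlim} and, with the same sine process,
\[
s(z)=m+\lim_{L\to\infty}\sum_j\left(\frac1{x_j-z}-\frac1{x_j-iL}\right).
\]
In particular, the law of $D$ depends only on $\beta,\gamma,E,r$.

(b) Let $F$ be continuous on $\X_r$ with $|F|\le1$, and let $\epsilon>0$. There is a finite linear combination $Z$ of exponential observables, with coefficients independent of $n$, such that $|Z|\le2$ and $\limsup_n\|F(D_n(A,S))-Z\|_2\le\epsilon$.
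\end{prop}

\begin{proof}
By (A1), $\sum_j\delta_{x_j}$ converges to $\Sine(\rho)$. By (A2), for every $R$,
\begin{equation}\label{deloc}
\max\{\|u_j\|_\infty:|x_j|\le R\}\to0\quad\text{in probability.}
\end{equation}
The matrix $V$ is independent of $M(A)$ and the $u_j$ are orthonormal. Lindeberg's theorem, applied conditionally on $M(A)$, shows that the marks of the points in a bounded interval are asymptotically i.i.d.\ standard Gaussian and independent of the points. So the marked configuration converges, on every bounded interval, to the one used in \eqref{Hlim}.

Let $f_{z,L}(x)=(x-z)^{-1}-(x-iL)^{-1}$ and define
\[
D_n^L(z)=\Big(m+\sum_jf_{z,L}(x_j),\ \ (E+m)I+\sum_jf_{z,L}(x_j)g_jg_j^*\Big).
\]
Define $D_n^{L,R}$ in the same way with $\chi(x/R)f_{z,L}(x)$ in place of $f_{z,L}(x)$. Let $D^L$ and $D^{L,R}$ be the same expressions for the limiting marked configuration. By the first paragraph, $D_n^{L,R}\to D^{L,R}$ in distribution in $\mathcal O_r$. For fixed $L$ we have $f_{z,L}(x)=O(x^{-2})$ locally uniformly in $z$, and $\E[|g_j|^2\,|\,M(A)]=r$. By \eqref{tails}, on any compact set of $z$,
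\begin{equation}\label{cutR}
\limsup_n\E\sup_z\|D_n^L(z)-D_n^{L,R}(z)\|=O_L(1/R).
\end{equation}
The series defining $D^L$ converge absolutely. Hence $D_n^L\to D^L$ in distribution, jointly for finitely many $L$ and jointly with the marked configuration.

Next,
\[
D_n(z)-D_n^L(z)=\Big(s_n(iL)-m,\ \ V^*(X-iL)^{-1}V-mI+(E_n-E+z/n)I-M(S)\Big).
\]
Since the entries of $V$ are independent with finite fourth moments,
\[
\E\big\|V^*(X-iL)^{-1}V-s_n(iL)I\big\|^2\le C\,\E\sum_j|x_j-iL|^{-2}=\frac CL\,\E\Im s_n(iL).
\]
Together with Lemma \ref{lem:st} this gives, on compact sets of $z$,
\begin{equation}\label{cutL}
\limsup_n\E\sup_z\|D_n(z)-D_n^L(z)\|^2\le C/L .
\end{equation}
The difference $D^L-D^{L'}$ does not depend on $z$. By \eqref{cutL} and Fatou's lemma, its second moment is at most $C/L+C/L'$. So $D=\lim_LD^L$ exists, and \eqref{cutL} shows that $D_n\to D$ in distribution in $\mathcal O_r$, again jointly with the marked configuration. The inequality
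\[
\Im H_n(z)\ge\sum_j\chi(x_j/R)\,g_jg_j^*\,\Im\frac1{x_j-z}
\]
passes to the limit for every $R$. The limiting marks span the whole space, so $D\in\X_r$ almost surely. This proves (a).

For (b), consider trigonometric polynomials in the real and imaginary parts of finitely many values of $s$ and of the entries of $H$. They form a self-adjoint algebra of bounded functions that separates the points of $\mathcal O_r$. By (a) the sequence $D_n$ is tight in $\X_r$, and by the Stone--Weierstrass theorem such a polynomial $P$ approximates $F$ uniformly on any given compact set. We may assume that $|P|\le2$ on all of $\mathcal O_r$: compose $P$ with a polynomial in $w,\bar w$ that approximates, on the range of $P$, the radial retraction of $\C$ onto the unit disk. Now take $Z=P(D_n^{L,R})$, choosing $L$ large by \eqref{cutL} and then $R$ large by \eqref{cutR}.
\end{proof}

\subsection{The Gaussian Case: Low Degrees}

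In this subsection and the next, $W$ is GOE or GUE. The density of $W(A)$ is proportional to $\exp(-\frac\theta2\Tr W(A)^2)$. Taking gradients with respect to the Hilbert--Schmidt inner product, we have
\begin{equation}\label{dirichlet}
\E\|\nabla_W\Psi\|_{HS}^2=\theta\sum_\nu\nu\|\Pi_\nu\Psi\|_2^2 .
\end{equation}
If $\Psi$ depends only on the eigenvalues, then $\|\nabla_W\Psi\|_{HS}^2=n\sum_j|\partial\Psi/\partial x_j|^2$.

\begin{prop}\label{prop:low}
Let $h\in C_c^\infty(\R;\C)$ satisfy $|1+h|\le1$, and let $\Phi=\prod_j(1+h(x_j))$. If $\delta_n\to0$, then
\[
\sum_{1\le\nu\le\delta_nn}\|\Pi_\nu\Phi\|_2^2\to0 .
\]
\end{prop}

\begin{proof}
We show that a polynomial of degree $o(n)$ cannot distinguish $\Phi$ from its translates, and then average over the translates.

\emph{Step 1.} The density of $(x_j)$ is proportional to $e^{-U}$, where
\[
U=\frac\theta{2n}\sum_j(x_j+nE_n)^2-\beta\sum_{i<j}\log|x_i-x_j| .
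\]
For real $v\in C_c^\infty(\R)$ put $\partial_v=\sum_jv(x_j)\,\partial/\partial x_j$ and $\Lambda_v=\partial_vU-\sum_jv'(x_j)$. For fixed $n$, the function $\Lambda_v$ is smooth and bounded, with bounded derivatives. Integration by parts gives
\begin{equation}\label{ibp}
\E[\partial_v\Psi]=\E[\Psi\Lambda_v]
\end{equation}
for smooth $\Psi$ that grow at most polynomially together with their gradients. We apply \eqref{ibp} with $\Psi=\Lambda_v$, and use $\E\Lambda_{vv'}=0$ to eliminate the term $\partial_{vv'}U$. The result is
\begin{equation}\label{cost}
\E\Lambda_v^2=\E\Bigg[\frac\theta n\sum_jv(x_j)^2+\beta\sum_{i<j}\Big(\frac{v(x_i)-v(x_j)}{x_i-x_j}\Big)^2+\sum_jv'(x_j)^2\Bigg].
\end{equation}
The first term tends to zero. For large $R$, a pair with $|x_j|>R$ contributes to the second term only if $x_i\in\operatorname{supp}v$. By \eqref{tails}, all such pairs contribute $O_v(1/R)$ in the limit. The remaining pairs and the third term are handled by (A1) and the boundedness of the correlation functions of $\Sine(\rho)$. Letting $R\to\infty$, we obtain, with $C$ independent of $v$,
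\begin{equation}\label{cost2}
\limsup_n\E\Lambda_v^2\le C\iint\Big(\frac{v(x)-v(y)}{x-y}\Big)^2dx\,dy+C\int v'(x)^2dx .
\end{equation}

\emph{Step 2.} The right side of \eqref{cost2} can be made arbitrarily small with $v=1$ on a given interval $[-R,R]$, $R\ge1$. Indeed, take
\[
v(x)=\frac1J\sum_{j=1}^J\chi\Big(\frac x{2^jR}\Big).
\]
Then $\|v'\|_{L^2}=O(1/J)$. The double integral in \eqref{cost2} is a constant multiple of $\int|t|\,|\widehat v(t)|^2dt$. For $0<a\le b$ we have $\int|t|\,ab\,|\widehat\chi(at)\widehat\chi(bt)|\,dt\le Ca/b$. So the double integral is $O(J^{-2}\sum_{i,j}2^{-|i-j|})=O(1/J)$.

\emph{Step 3.} Let $\Phi_a=\prod_j(1+h(x_j+a))$, so that $|\Phi_a|\le1$. Fix $b>0$, and choose $v$ as in Step 2 with $v=1$ on $\operatorname{supp}h-[0,b]$. Then $\frac d{da}\Phi_a=\partial_v\Phi_a$ for $0\le a\le b$.

Let $\Psi$ be a conjugation invariant polynomial in $W(A)$ of degree at most $\delta_nn$, with $\|\Psi\|_2=1$. By \eqref{dirichlet}, $\E\sum_j|\partial\Psi/\partial x_j|^2\le\theta\delta_n$. Applying \eqref{ibp} to $\Psi\Phi_a$, we get
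\begin{equation}\label{bog}
\Big|\frac d{da}\E[\Psi\Phi_a]\Big|=\big|\E[\Psi\Phi_a\Lambda_v]-\E[\Phi_a\partial_v\Psi]\big|\le\|\Lambda_v\|_2+\Big(\theta\delta_n\,\E\sum_jv(x_j)^2\Big)^{1/2}.
\end{equation}
Put $\Phi^b=b^{-1}\int_0^b\Phi_a\,da$ and $\Pi_{\le}=\sum_{\nu\le\delta_nn}\Pi_\nu$. The projection $\Pi_\le$ commutes with conjugations, so the norm of $\Pi_\le(\Phi-\Phi^b)$ can be computed by testing against polynomials $\Psi$ as above. The last term in \eqref{bog} tends to zero. Therefore
\[
\limsup_n\|\Pi_\le(\Phi-\Phi^b)\|_2\le b\limsup_n\|\Lambda_v\|_2 .
\]
By Steps 1 and 2, the left side is zero. Consequently
\[
\limsup_n\sum_{1\le\nu\le\delta_nn}\|\Pi_\nu\Phi\|_2^2\le\lim_n\Var\,\Phi^b .
\]
Since $\Phi^b$ is a bounded continuous function of the configuration, the right side is its variance under $\Sine(\rho)$. By (A3), this variance tends to zero as $b\to\infty$.
\end{proof}

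Now let $K\subset A$ with $k=|K|\to\infty$, and put $\delta_n=k^{-1/2}$. By Lemma \ref{lem:diag} there is a sequence $\tau_n\to0$ such that, for every square integrable function $\Psi$ of the eigenvalues,
\begin{equation}\label{high}
\|\E_K\Pi_\nu\Psi\|_2^2\le\tau_n\|\Pi_\nu\Psi\|_2^2\qquad\text{for all }\nu>\delta_nn .
\end{equation}
The operator $\E_K$ commutes with each $\Pi_\nu$. So for $\Phi$ as in Proposition \ref{prop:low},
\begin{equation}\label{eigmix}
\|\E_K\Phi-\E\Phi\|_2^2\le\sum_{1\le\nu\le\delta_nn}\|\Pi_\nu\Phi\|_2^2+\tau_n\to0 .
\end{equation}

\subsection{The Gaussian Case: the Bilinear Form}

To treat more than two submatrices we need \eqref{eigmix} for the marks as well. Let $K'$ be a set of $k$ indices outside $A\cup S$, and let $A'=(A\setminus K)\cup K'$. Primes denote the objects built from $(A',S)$. Eigenvectors are extended by zero to $A\cup K'$. The next lemma says that the microscopic version of the bilinear form of \cite{LRS} vanishes.

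\begin{lem}\label{lem:overlap}
If $|K|\to\infty$, then for every real $\varphi\in C_c^\infty(\R)$
\[
\E\sum_{i,j}\varphi(x_i)\varphi(x_j')\,|\langle u_i,u_j'\rangle|^2\to0 .
\]
\end{lem}

\begin{proof}
Let $P$ be the coordinate projection onto $A\setminus K$. The sum equals $\Tr(P\varphi(X)P\varphi(X')P)$. Given $W(A\setminus K)$, the matrices $P\varphi(X)P$ and $P\varphi(X')P$ are i.i.d. So the expectation equals $\mathcal Q(\varphi)^2$, where $\mathcal Q$ is the seminorm defined by
\[
\mathcal Q(\varphi)^2=\E\big\|\E_K[P\varphi(X)P]\big\|_{HS}^2\le\E\Tr\varphi(X)^2 .
\]

Suppose first that $\varphi=f'$ with $f\in C_c^\infty(\R)$, and put $\Psi=\Tr f(X)$. Then $\nabla_W\Psi=\sqrt n\,\varphi(X)$ and $\nabla_W\E_K\Psi=\sqrt n\,\E_K[P\varphi(X)P]$. By \eqref{dirichlet}, \eqref{high} and \eqref{tails},
\[
\mathcal Q(\varphi)^2=\frac\theta n\sum_\nu\nu\|\E_K\Pi_\nu\Psi\|_2^2\le\theta\delta_n\|\Psi\|_2^2+\tau_n\E\Tr\varphi(X)^2\to0 .
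\]

In general, let $\varphi_L(x)=L^{-1}\varphi(x/L)$. The function $\varphi-\varphi_L$ has integral zero, so $\mathcal Q(\varphi-\varphi_L)\to0$. By (A1), $\limsup_n\mathcal Q(\varphi_L)^2\le\rho L^{-1}\int\varphi^2$. It remains to let $L\to\infty$.
\end{proof}

\begin{prop}\label{prop:gauss}
Let $W$ be GOE or GUE, and let $K\subset A$ with $|K|\to\infty$. For every bounded continuous $F$ on $\X_r$ we have $\E_KF(D_n(A,S))\to\E F(D)$ in $L^2$.
\end{prop}

\begin{proof}
By Proposition \ref{prop:local}, it suffices to show that $\|\E_KZ\|_2^2-|\E Z|^2\to0$ for an exponential observable \eqref{expobs}. The variables $Z$ and $Z'$ are i.i.d.\ given $W((A\setminus K)\cup S)$, so $\|\E_KZ\|_2^2=\E[Z\overline{Z'}]$.

Condition on $W(A\cup K')$. Each of the families $(g_i)$ and $(g'_j)$ then consists of i.i.d.\ standard Gaussian vectors. The two families are jointly Gaussian, and the covariances between real coordinates of $g_i$ and $g_j'$ are at most $|\langle u_i,u_j'\rangle|$ in absolute value. The conditional mean of $Z$ is
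\[
\Phi=\prod_j(1+h(x_j)),\qquad 1+h(x)=\E_g\exp\big(if_0(x)+ig^*f_1(x)g\big),
\]
which has the form required in Proposition \ref{prop:low}.

Let $f_0,f_1$ be supported in $[-R,R]$. Then $|\nabla_{g_j}Z|\le C|g_j|\mathbf 1_{\{|x_j|\le R\}}$. Multiply the covariances between the two families by $t\in[0,1]$ and differentiate in $t$. Gaussian integration by parts bounds the conditional covariance of $Z$ and $\overline{Z'}$ by
\[
C\sum_{|x_i|\le R,\ |x_j'|\le R}|\langle u_i,u_j'\rangle| .
\]
The expectation of this sum tends to zero, by the Cauchy--Schwarz inequality, \eqref{tails}, and Lemma \ref{lem:overlap} with $\varphi=\chi(\cdot/R)$. Using \eqref{eigmix}, we conclude that
\[
\E[Z\overline{Z'}]=\E[\Phi\overline{\Phi'}]+o(1)=\|\E_K\Phi\|_2^2+o(1)=|\E Z|^2+o(1).\qedhere
\]
\end{proof}

\subsection{Non-Gaussian Matrices}

We return to a general $W$ satisfying \eqref{entries}, and allow several energies. Let $(A,E_{p,n})$, $1\le p\le q$, be admissible pairs with $n|E_{p,n}-E_{p',n}|\to\infty$ for $p\ne p'$. Let $D_n^p(A,S)$ be the pair $(s_n,H_n)$ at the energy $E_{p,n}$, and put $\mathbf D_n(A,S)=(D_n^p(A,S))_{p\le q}$. Let $\mathbf D=(D^p)_{p\le q}$ consist of the limits given by Proposition \ref{prop:local}, taken to be \emph{independent}.

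\begin{prop}\label{prop:mix}
For every bounded continuous real $F$ on $\X_r^q$,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\big\|\E_KF(\mathbf D_n(A,S))-\E F(\mathbf D)\big\|_2=0,\qquad\text{where }K\subset A,\ |K|=k .
\]
\end{prop}

By exchangeability the norm depends on $K$ only through $k$. It is nonincreasing in $k$.

\begin{proof}
Let $q=1$ and $F^\circ=F-\E F(D)$. With $K'$ and $A'$ as before,
\begin{equation}\label{replica}
\|\E_KF^\circ(D_n(A,S))\|_2^2=\E\big[F^\circ(D_n(A,S))\,F^\circ(D_n(A',S))\big].
\end{equation}
Fix $k$. By \eqref{update}, the product on the right is a bounded continuous function of $D_n(A\setminus K,\,S\cup K\cup K')$. By Proposition \ref{prop:local}(a), the quantity \eqref{replica} has a limit $w_k$, and this limit is the same as for the GOE or GUE.

In the Gaussian case, choose $k_n\to\infty$ so slowly that \eqref{replica} with $k=k_n$ equals $w_{k_n}+o(1)$. Proposition \ref{prop:gauss} gives $w_{k_n}\to0$. Since $w_k$ is nonincreasing, $w_k\to0$. This settles the case $q=1$.

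For general $q$, tightness and the Stone--Weierstrass argument of Proposition \ref{prop:local}(b) allow us to assume that $F=\prod_pF_p$, where $|F_p|\le1$ and $F_p$ depends only on the $p$-th component. In view of the case $q=1$, it suffices to prove that for fixed $k$
\begin{equation}\label{factorize}
\E_K\prod_pF_p(D_n^p(A,S))-\prod_p\E_KF_p(D_n^p(A,S))\to0\quad\text{in probability.}
\end{equation}
By \eqref{update}, the $p$-th factor is a continuous function of $D_n^p(A\setminus K,S\cup K)$. By Proposition \ref{prop:local}(b) and multilinearity, we may replace it by an exponential observable $Z_p$ for $(A\setminus K,S\cup K)$ at the energy $E_{p,n}$.

The observable $Z_p$ involves only the eigenvalues of $M(A\setminus K)$ within $R/n$ of $E_{p,n}$, for some fixed $R$, and their marks. For large $n$ these $q$ groups of eigenvalues are disjoint. Their sizes and their marks are bounded in probability. Given $\F_K$, the only randomness left in $Z_p$ is in the $K$-coordinates of the marks, and outside an event of small probability $Z_p$ belongs to a fixed bounded equicontinuous family of functions of these coordinates. By \eqref{deloc} and Lindeberg's theorem, the conditional joint law of these coordinates, over all $q$ groups, is asymptotically that of independent standard Gaussians. This gives \eqref{factorize}.
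\end{proof}

\subsection{Several Groups of Rows}

The sets $K_l$ in Theorem \ref{thm:cond} may be disjoint, and then the product $Y_1\cdots Y_d$ can depend on every entry of the matrix. We remove the factors one at a time.

\begin{prop}\label{prop:multi}
In the setting of Proposition \ref{prop:mix}, let $K_1,\dots,K_d\subset A$ with $|K_l|\to\infty$, and let $Y_l$ be $\F_{K_l}$-measurable with values in $[-1,1]$. Then
\[
\E\Big[\big(F(\mathbf D_n(A,S))-\E F(\mathbf D)\big)Y_1\cdots Y_d\Big]\to0 .
\]
\end{prop}

\begin{proof}
We use induction on $d$, for all $r$, $F$, $A$ and $S$ simultaneously. The case $d=0$ follows from Proposition \ref{prop:mix}.

Let $d\ge1$ and write $\Delta=F(\mathbf D_n(A,S))-\E F(\mathbf D)$. After relabeling, we may assume that all our variables are functions of the entries with indices in a set $I$ that has infinite complement. Fix $k$, and choose $K\subset K_d$ and $K'\subset\N\setminus I$, both of size $k$. A prime now denotes the variable obtained by exchanging the rows and columns in $K$ with those in $K'$.

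Given the entries with indices in $I\setminus K$, the variable $Y_d$ is constant, while $\Delta Y_1\cdots Y_{d-1}$ and its primed version are i.i.d. By the Cauchy--Schwarz inequality,
\[
\big|\E[\Delta Y_1\cdots Y_d]\big|^2\le\E\Big[\Delta\Delta'\prod_{l<d}(Y_lY_l')\Big].
\]
By \eqref{update}, $\Delta\Delta'$ is a bounded continuous function, independent of $n$, of $\mathbf D_n(A\setminus K,\,S\cup K\cup K')$. The variable $Y_lY_l'$ is $\F_{K_l\setminus K}$-measurable, and $K_l\setminus K$ is a subset of $A\setminus K$ of diverging size. By the induction hypothesis, the right side equals $\E[\Delta\Delta']\,\E\prod_{l<d}Y_lY_l'+o(1)$. Therefore
\[
\limsup_n\big|\E[\Delta Y_1\cdots Y_d]\big|^2\le\limsup_n\E[\Delta\Delta']=\limsup_n\|\E_K\Delta\|_2^2 .
\]
The last expression tends to zero as $k\to\infty$, by Proposition \ref{prop:mix}.
\end{proof}

Locally uniform convergence of Herglotz functions implies vague convergence of their representing measures. So the Herglotz functions whose measure is a point configuration form a closed subset of $\X_0$, and the configuration is a continuous function on this subset. By the Tietze extension theorem, a bounded continuous function of $\xi(B,E_n)$ is a bounded continuous function of $D_n(B,\emptyset)\in\X_0$. The first assertion of Theorem \ref{thm:cond} is thus the case $r=0$, $q=1$ of Proposition \ref{prop:multi}. For the second, take $d=1$ and let $Y_1$ be the sign of $\E_KF(\xi(B,E_n))-\E F(\Xi)$. \qed

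\section{Proofs of Theorems \ref{thm:ind} and \ref{thm:all} and of Corollary \ref{cor:noise}}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $D_n^l$ be $D_n(B_l,S_l)$ at the energy $E_{l,n}$, and let $D^l$ be its limit. We claim that for continuous $F_l$ with values in $[-1,1]$,
\begin{equation}\label{product}
\E\prod_{l\le d}F_l(D_n^l)\to\prod_{l\le d}\E F_l(D^l).
\end{equation}
We use induction on $d$, and we are free to pass to subsequences. So assume that $|B_1|\ge|B_l|$ for all $l$, and that each $|B_1\triangle B_l|$ is either bounded or tends to infinity. Let $\mathcal C$ be the set of $l$ for which it is bounded, and put
\[
A=\bigcap_{l\in\mathcal C}B_l,\qquad S=\bigcup_{l\in\mathcal C}(B_l\cup S_l)\setminus A .
\]
The set $S$ has bounded size. We may assume that its size, and the positions in $S$ of the elements of $B_l\setminus A$ and of $S_l$ for $l\in\mathcal C$, do not depend on $n$.

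For $l\in\mathcal C$, formula \eqref{update} expresses $D_n^l$ as a fixed continuous function of $D_n(A,S)$ at the energy $E_{l,n}$. By \eqref{sep}, $n|E_{l,n}-E_{p,n}|\to\infty$ for distinct $l,p\in\mathcal C$.

For $l\notin\mathcal C$, the variable $F_l(D_n^l)$ is $\F_{K_l}$-measurable with $K_l=A\setminus(B_l\cup S_l)$. Since $|B_1|\ge|B_l|$,
\[
|K_l|\ge|B_1\setminus B_l|-O(1)\ge\tfrac12|B_1\triangle B_l|-O(1)\to\infty .
\]
Proposition \ref{prop:multi} now gives
\[
\E\prod_{l\le d}F_l(D_n^l)=\prod_{l\in\mathcal C}\E F_l(D^l)\cdot\E\prod_{l\notin\mathcal C}F_l(D_n^l)+o(1),
\]
and \eqref{product} follows by induction.

Thus the $D_n^l$ converge jointly to independent limits. By \eqref{update}, the Stieltjes transforms of the configurations $\xi(B_l\cup T,E_{l,n})$ converge jointly to the functions $s-\partial_z\log\det H_T$, where $(s,H)=D^l$. Hence the configurations converge jointly to the representing measures of these functions, which are again point configurations. Their atoms are minus the residues at the real poles, and this is formula \eqref{XiT}.
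\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
The sufficiency of \eqref{sep} is the case $S_l=\emptyset$ of Theorem \ref{thm:all}.

Suppose that \eqref{sep} fails for some $l\ne p$. Along a subsequence, $|B_l\triangle B_p|\le b$ and $t_n=n(E_{l,n}-E_{p,n})\to t\in\R$. By interlacing, the removal of one index changes the number of eigenvalues in an interval by at most one. So for every bounded interval $J$,
\[
\big|\xi(B_l,E_{l,n})(J)-\xi(B_p,E_{p,n})(J+t_n)\big|\le b .
\]
If the two processes converged to independent sine processes $\Xi_l$ and $\Xi_p$, we would have $|\Xi_l(J)-\Xi_p(J+t)|\le b$ almost surely. Then $\Var\,\Xi_l(J)\le b^2$ for all $J$, which contradicts (A3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Let $F$ and $G$ be continuous functions of $\xi(B,E_n)$ with values in $[-1,1]$. Write their Hoeffding decompositions as $\sum_\Gamma F_\Gamma$ and $\sum_\Gamma G_\Gamma$, where $\Gamma$ runs over sets of positions $(a,b)\in B^2$ with $a\le b$. The covariance of $F$ before resampling and $G$ after resampling equals
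\begin{equation}\label{noise}
\sum_{\Gamma\ne\emptyset}(1-\varepsilon_n)^{|\Gamma|}\,\E[F_\Gamma G_\Gamma].
\end{equation}
Put $k=\lceil\sqrt{n\varepsilon_n}\,\rceil$ and $N=|B|$. The terms with $|\Gamma|>N/4k$ contribute at most $e^{-\varepsilon_nN/4k}\to0$.

If $|\Gamma|\le N/4k$, then $\Gamma$ involves at most $N/2k$ indices, and a uniformly chosen $k$-element set $K\subset B$ avoids them with probability at least $1/2$. The variable $\E_KF$ is the sum of those $F_\Gamma$ whose indices avoid $K$. Its variance is the same for all such $K$. Averaging over $K$ and using Theorem \ref{thm:cond}, we get
\[
\sum_{0<|\Gamma|\le N/4k}\|F_\Gamma\|_2^2\le2\,\Var(\E_KF)\to0 .
\]
By the Cauchy--Schwarz inequality, \eqref{noise} tends to zero. Both marginals converge by (A1), and the corollary follows.
\end{proof}

\section{Appendix 1}

We list the known results used above. Let $W$ satisfy \eqref{entries} and let $(A,E_n)$ be admissible. The matrix $(|A|-1+\sigma^2)^{-1/2}W(A)$ is a generalized Wigner matrix in the sense of \cite{BEYY,EKYY}, and we state their theorems in our normalization.

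\medskip\noindent\textbf{(A1) Fixed energy universality} \cite[Theorem 2.2]{BEYY}. For every $k\ge1$ and every continuous compactly supported $O:\R^k\to\R$,
\[
\E\sum_{j_1,\dots,j_k\ \mathrm{distinct}}O(x_{j_1},\dots,x_{j_k})\to\int O\,\varrho_k ,
\]
where $\varrho_k$ are the correlation functions of $\Sine(\rho)$. The convergence in \cite{BEYY} is uniform over compact sets of bulk energies, which allows $E_n$ to depend on $n$. By the bound on $\varrho_k$ in (A3) and the method of moments, $\xi(A,E_n)$ converges in distribution to $\Sine(\rho)$.

\medskip\noindent\textbf{(A2) Resolvent bound.} Let $G(\zeta)=(M(A)-\zeta)^{-1}$. For fixed $L\ge1$ and $\epsilon,c>0$, and all large $n$,
\[
\mathbb P\Big(\max_{a,b}|G_{ab}(E_n+iL/n)|>n^\epsilon\Big)\le n^{-c}.
\]
Indeed, with this probability the local semicircle law \cite[Theorem 2.3]{EKYY} bounds the entries by a constant at $\Im\zeta=n^{-1+\epsilon/2}$. Moreover, $\eta\max_{a,b}|G_{ab}(E_n+i\eta)|$ is nondecreasing in $\eta$, because $|(G^2)_{ab}|\le\eta^{-1}(\Im G_{aa}\Im G_{bb})^{1/2}$. The bound \eqref{deloc} follows from $|u_j(a)|^2\le n^{-1}(1+x_j^2)\Im G_{aa}(E_n+i/n)$.

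\medskip\noindent\textbf{(A3) The sine processes} \cite{Meh}. Up to scaling, $\varrho_k$ is a $k\times k$ determinant ($\beta=2$) or a $2k\times2k$ Pfaffian ($\beta=1$). Its entries are values at $t=x_i-x_j$ of the functions
\[
\mathsf S(t)=\frac{\sin\pi t}{\pi t},\qquad \mathsf S'(t),\qquad \int_0^t\mathsf S(u)\,du-\frac12\operatorname{sgn}t .
\]
The variance of the number of points in an interval grows like the logarithm of its length.

The three functions are bounded and vanish at infinity. So Hadamard's inequality gives $\varrho_k\le C^kk^{k/2}$, and $\varrho_{k+l}(x,y-a)\to\varrho_k(x)\varrho_l(y)$ as the shift $a$ tends to infinity. Let $\Phi_a$ be as in the proof of Proposition \ref{prop:low}, evaluated on $\Sine(\rho)$. For large $a$, dominated convergence gives
\[
\E[\Phi_0\overline{\Phi_a}]=\sum_{k,l\ge0}\frac1{k!\,l!}\int h^{\otimes k}(x)\,\bar h^{\otimes l}(y)\,\varrho_{k+l}(x,y-a)\,dx\,dy\longrightarrow|\E\Phi_0|^2 .
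\]
By stationarity, the variance of $b^{-1}\int_0^b\Phi_a\,da$ tends to zero as $b\to\infty$.

\section{Appendix 2}

Here we prove Lemma \ref{lem:diag}.

\begin{proof}
Let $P$ be the coordinate projection onto $A\setminus K$. The map $Y\mapsto PYP$ is an orthogonal projection of the Euclidean space of self-adjoint matrices. Wick ordering identifies the homogeneous polynomials of degree $\nu$ on this space with the $\nu$-th Wiener chaos of $W(A)$. It commutes with conjugations, and it turns $\E_K$ into the substitution $p(Y)\mapsto p(PYP)$; see \cite[Chapter 4]{Jan}.

Let $\mathcal A$ be the operator of averaging over conjugations by the orthogonal or unitary group. It is the orthogonal projection onto the invariant functions. The function $\Psi=\Pi_\nu\Phi$ is invariant, so $\|\E_K\Psi\|_2^2=\langle\Psi,\mathcal A\E_K\Psi\rangle$. The operator $\mathcal A\E_K$ is self-adjoint on the invariant part of the $\nu$-th chaos, so it suffices to bound its eigenvalues there. It is similar to the operator $p(Y)\mapsto\int p(PUYU^*P)\,dU$ on invariant homogeneous polynomials of degree $\nu$.

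This space has a basis of zonal ($\beta=1$) or Schur ($\beta=2$) polynomials $J_\kappa$, indexed by the partitions $\kappa$ of $\nu$ with at most $N$ parts. They satisfy
\[
\int J_\kappa(PUYU^*P)\,dU=J_\kappa(Y)\prod_{(i,j)\in\kappa}\frac{(N-k)\theta+j-1-\theta(i-1)}{N\theta+j-1-\theta(i-1)},
\]
see \cite[Chapter VII]{Mac} or \cite[Proposition 3.2]{GM}. The product vanishes if $\kappa$ has more than $N-k$ parts. Otherwise each of its $\nu$ factors lies between $0$ and $1-k\theta/(N\theta+\nu)$. The lemma follows.
\end{proof}

\section{Appendix 3}

Here we prove Lemma \ref{lem:st}. The computation is a standard use of the decoupling formula, as in \cite{LRS}. We include it because we need a bound without a factor $n^\epsilon$.

\begin{proof}
Let $\zeta=E_n+iL/n$, $G=G(\zeta)$ and $s=s_n(iL)=n^{-1}\Tr G$. Put
\[
Q=s^2+\zeta s+|A|/n=s^2+n^{-1}\Tr(M(A)G).
\]
For a centered real random variable $y$ and a $C^2$ function $f$, Taylor's formula gives
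\begin{equation}\label{dec}
\big|\E[yf(y)]-\E y^2\,\E f'(y)\big|\le\E\Big[\big(|y|^3+|y|\,\E y^2\big)\sup_{|t|\le|y|}|f''(t)|\Big].
\end{equation}
We apply this to each independent real coordinate of $M(A)$ in the sum $n^{-1}\sum_{a,b}\E[M_{ab}G_{ba}\bar Q]$.

Outside an event of probability $O(n^{-c})$, with $c$ arbitrary, all entries of $G$ are at most $n^\epsilon$ by (A2), and all entries of $M(A)$ are at most $n^{-1/2+\epsilon}$. By the resolvent identity, the entries of $G$ stay below $2n^\epsilon$ when one coordinate $y$ is replaced by any $t$ with $|t|\le|y|$. The first two derivatives of $G_{ba}\bar Q$ in that coordinate are then $O(n^{C\epsilon})$. The exceptional event is negligible, because $\|G\|\le n$ always. So the errors in \eqref{dec} add up to $O(n^{-1}n^2n^{-3/2+C\epsilon})=o(1)$. Replacing the diagonal variance $\sigma^2$ by $2/\beta$ in the main terms costs $O(n^{-1+C\epsilon})$.

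The main terms are now those of Gaussian integration by parts. One of them cancels $\E[s^2\bar Q]$, and we are left with
\[
\E|Q|^2=-\Big(\frac2\beta-1\Big)\E\big[\bar Q\,n^{-2}\Tr G^2\big]-\frac2\beta\,\E\big[(2\bar s+\bar\zeta)\,n^{-3}\Tr G(G^*)^2\big]+o(1).
\]
We have
\[
n^{-2}|\Tr G^2|\le\sum_j|x_j-iL|^{-2}=\frac{\Im s}L,\qquad n^{-3}|\Tr G(G^*)^2|\le\frac{\Im s}{L^2}.
\]
Using $|Q||s|/L\le\frac12|Q|^2+\frac12|s|^2/L^2$, we obtain $\E|Q|^2\le CL^{-2}\E(1+|s|^2)+o(1)$. Since $|s|^2\le C(1+|Q|)$ and $L\ge1$, it follows that $\limsup_n\E|Q|^2\le CL^{-2}$.

Finally, $Q=(s-m_n)(s-\tilde m_n)$ with deterministic roots $m_n\to m$ and $\tilde m_n\to\bar m$. As $\Im s>0$, we have $|s-\tilde m_n|\ge\pi\rho/2$ for large $n$. The lemma follows.
\end{proof}

\end{document}
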